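# Do Fitted Landmarks Need a Pilot? Calibrated Local Inference on the Fitting Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous bands for local mean contrasts between two populations of persistence diagrams are known to be valid when the landmarks are prespecified or fitted on an independent pilot. We ask whether farthest-point sampling needs the pilot. The answer depends on the normalization. Let $N$ be the number of diagrams, and let $M$ be the order of the smallest expected number of sample points in a neighborhood. When coordinates are divided by their sample standard deviations, the unmodified multiplier band has asymptotically exact coverage on the fitting sample once $M$ exceeds a power of $\log N$. This holds for every number of landmarks and under arbitrary dependence among the points of a diagram. With fixed normalization, the threshold is $M=N^{1/2+o(1)}$. Above it the band is asymptotically exact. Below it there are identical populations whose limiting family-wise error exceeds the nominal level. The positive results follow from a conditional Gaussian approximation for greedy selection rules. At a fixed resolution such a rule may select $N/\operatorname{polylog}N$ diagrams, whereas a general stable compression rule can destroy coverage with slightly more than $\sqrt N$.

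## 1 Introduction

A landmark response is a weighted count of the points of a persistence diagram near a chosen center. Bagchi et al. (2026) compare two populations through these responses, using a multiplier band to report where in the birth–death plane their means differ. Centers can be adapted to the occupied region by class-aware farthest-point sampling (Gonzalez, 1985; Majhi et al., 2026). Their coverage theorem then requires an independent pilot, or cross-fitting at half the error level.

The pilot is expensive. In one of their fixed-budget designs, the pilot procedures located a change in 10–29% of runs, against 77% for a prespecified grid. Their Appendix F.4 suggests that it may be avoidable. Farthest-point centers fitted on the inference sample gave family-wise error rates of 0.026–0.068 at level 0.05, while selecting the largest contrasts gave 0.13–0.24. They give no guarantee for the first procedure.

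General approaches to inference after selection protect against every possible choice (Berk et al., 2013), condition on the selection event (Fithian et al., 2014), or randomize the choice (Zrnic and Jordan, 2023). Each changes the procedure. The total-variation bound of Banerjee (2026) leaves it unchanged, but is vacuous when the output includes continuous data points. Compression theory certifies risks on the training sample (Hanneke and Kontorovich, 2021; Campi and Garatti, 2023), and Calafiore (2026) does so simultaneously over nested tests. Those certificates weaken as more observations are retained, and do not give exact coverage of an ordinary band.

**This paper.** We fit the landmarks and compute the band on the same observations, with no correction.

(i) *No pilot under SD normalization* (Theorem 1): coverage is asymptotically exact, uniformly in the number of landmarks, when neighborhoods have polylogarithmic expected counts.

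(ii) *A square-root threshold under fixed normalization* (Theorem 2): the same conclusion holds when the counts exceed $\sqrt N$ by a logarithmic factor. It fails at every smaller power of $N$.

(iii) *Greedy selection is special* (Theorem 3, Proposition 1): conditional coverage holds for a general class of greedy rules, including rules that fit radii. It does not follow from stability of the selected subsample.

The closest probabilistic antecedent is the spatial Markov property of Last and Molchanov (2022), whose fixed-sample analogue starts our proof. We also borrow from noise sensitivity the idea of tracking how much an adaptive search reveals (Benjamini et al., 1999; Schramm and Steif, 2010).

## 2 Local contrasts

**Diagrams and responses.** A diagram $D\in\mathcal D_n$ has at most $n$ points in the frame $0\le b<d\le1$, and $N_D$ is its counting measure. Put $\pi(b,d)=(d-b)/2$. The one-point bottleneck distance is $d_B(p,a)=\min\{\|p-a\|_\infty,\max(\pi(p),\pi(a))\}$. A *coordinate* is a pair $\theta=(p,r)$ with $0<r\le\pi(p)$. Its responses are
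$$
\varphi_\theta(a)=\bigl(1-\|a-p\|_\infty/r\bigr)_+,\qquad \Phi_\theta(D)=\int\varphi_\theta\,dN_D .
$$
These are the responses of Bagchi et al. (2026) with weight $1/r$. Weights cancel from the coverage event under both normalizations below. Let $\mathcal B_\theta$ and $2\mathcal B_\theta$ be the open $\ell_\infty$ squares about $p$ of radii $r$ and $2r$. A *family* is a finite set of coordinates.

**Sampling and regular coordinates.** We observe independent diagrams $D_1,\dots,D_N$. The first $m$ have law $P$ and the other $m'$ have law $Q$, where $m,m'\ge\lambda_0N$. Put $N_{\rm eff}=mm'/N$ and $\bar\mu=\mathbb E_PN_D+\mathbb E_QN_D$. Define
$$
\delta_\theta=\mathbb E_P\Phi_\theta-\mathbb E_Q\Phi_\theta,\qquad
\omega_\theta^2=\tfrac{m'}N\operatorname{Var}_P\Phi_\theta+\tfrac mN\operatorname{Var}_Q\Phi_\theta .
$$

**Assumption 1 (Regular coordinates).** For $M\ge1$ and $\kappa>0$, let $\Theta$ be the set of coordinates with
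$$
r\ge N^{-1},\qquad N\omega_\theta^2\ge M,\qquad \omega_\theta^2\ge\kappa\,\bar\mu(2\mathcal B_\theta).
$$
With probability at least $1-\gamma_N$, the fitted family $\widehat\nu$ is a nonempty subset of $\Theta$.

We always have $\omega_\theta^2\le n\bar\mu(\mathcal B_\theta)$. On $\Theta$, the quantity $N\omega_\theta^2$ is therefore comparable to the expected number of sample points in the neighborhood.

If $\bar\mu(\mathcal B_\theta)\le1/2$, Cauchy–Schwarz gives $\operatorname{Var}\Phi_\theta\ge\frac12\mathbb E\Phi_\theta^2$ in each group. Hence, when $\bar\mu$ has a density bounded above and below on the frame, all small radii of order $r_0\ge N^{-1/2}$ are regular with $M\asymp Nr_0^2$. No further condition is placed on the joint law of the points in a diagram.

## 3 Inference and landmark choice

**The band.** Let $\widehat\delta_\theta$ be the difference of the sample means. Put $c_i=\sqrt{N_{\rm eff}}/m$ in the first group and $c_i=-\sqrt{N_{\rm eff}}/m'$ in the second. Given normalizing factors $\widehat\omega_\theta$, draw independent standard normal multipliers $e_i$ and compute
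$$
R^*=\max_{\theta\in\widehat\nu}\ \widehat\omega_\theta^{-1}\Bigl|\sum_i c_ie_i\{\Phi_\theta(D_i)-\bar\Phi_{\theta,i}\}\Bigr|,
$$
where $\bar\Phi_{\theta,i}$ is the sample mean in the group of $D_i$. Let $\widehat c_\alpha$ be order statistic $\lceil B(1-\alpha)\rceil$ of $B$ such draws. The coverage event is
$$
\mathsf{Cover}=\bigl\{|\widehat\delta_\theta-\delta_\theta|\le\widehat c_\alpha\widehat\omega_\theta/\sqrt{N_{\rm eff}}\ \text{ for all }\theta\in\widehat\nu\bigr\}.
$$
We study two of the normalizations in Bagchi et al. (2026). *Fixed normalization* is $\widehat\omega_\theta=n$. *SD normalization* is $\widehat\omega_\theta^2=(m's_{P,\theta}^2+ms_{Q,\theta}^2)/N$, with the usual sample variances. A zero value is replaced by one.

**Farthest-point families.** Fix a window in the frame. The diagram points in it are the *candidates*. A run starts at the most persistent candidate. It then repeatedly adds the candidate farthest in $d_B$ from its earlier centers, until it has $K$ centers or no new location remains. The *class-aware* procedure makes one run in each group and takes the union. The *pooled* procedure makes one run on all diagrams. Ties between diagrams are broken by independent uniform marks $U_i$, and ties within a diagram lexicographically.

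For *prespecified radii*, the window lies in $\{\pi\ge r_0\}$. Each center $p$ receives the radii $\min\{hr_0,\pi(p)\}$, where $h$ ranges over a finite subset of $[1,\bar h]$.

**Greedy rules.** Let the *unit* $\xi_i$ consist of $D_i$, its group label and its mark. At step $t$, a greedy rule forms a real score function $s_t$ from the earlier winning units. The winner $i_t$ maximizes $(s_t(\xi_i),U_i)$ lexicographically. A unit may win more than once. Let
$$
\mathcal F_t=\sigma(i_1,\xi_{i_1},\dots,i_t,\xi_{i_t}).
$$
At a stopping time $T$, the rule returns any $\mathcal F_T$-measurable family.

Both farthest-point procedures are greedy. A diagram in the current run is scored by its best candidate, and a diagram outside the run or without candidates scores $-1$.

The *spread* $J(\nu)$ of a family is the largest number of its coordinates whose squares $2\mathcal B_\theta$ are pairwise disjoint.

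## 4 Theory

Throughout, constants depend only on $n$, $\kappa$, $\lambda_0$ and $\bar h$. The laws, radii and budget may vary with $N$.

**Theorem 1 (SD normalization).** *Fit either farthest-point procedure on the inference sample, with prespecified radii and any budget $K$. Under Assumption 1, the SD-normalized band satisfies*
$$
\bigl|\mathbb P(\mathsf{Cover})-(1-\alpha)\bigr|\le C\Bigl(\frac{\log^{13}N}{M}\Bigr)^{1/8}+C\gamma_N+\frac1{B+1}.
$$

Appendix A.5 contains the proof. For mean densities bounded above and below, the radius may be as small as $N^{-1/2}$ times a power of $\log N$. At radius $N^{-1/2}$ the expected counts are bounded, and even a prespecified coordinate has no Gaussian limit. The budget may exceed $N$, so every diagram may supply centers. Family-wise error control follows from coverage, as does the validity of displaying any subset of the intervals.

**Theorem 2 (Fixed normalization).**

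*(a) In the setting of Theorem 1, the band with fixed normalization satisfies*
$$
\bigl|\mathbb P(\mathsf{Cover})-(1-\alpha)\bigr|\le C\Bigl(\frac{N\log^5N}{M^2}\Bigr)^{1/4}+C\gamma_N+\frac1{B+1}.
$$

*(b) Let $0<\alpha<1$ and $0<\eta<1/2$. For large even $N$ and $m=m'$, there are a law $P=Q$ on $\mathcal D_2$, one prespecified radius and a budget with the following properties. The class-aware procedure satisfies Assumption 1 with constant $\kappa$, $M\asymp N^\eta$ and $\gamma_N=0$. As $N,B\to\infty$, its family-wise error under fixed normalization tends to a limit $\alpha'>\alpha$. For $\alpha=0.05$, one can arrange $\alpha'>0.066$.*

The two parts are proved in Appendices A.5 and A.6. For the laws in (b), either an independent pilot or SD normalization restores the nominal level. The failure requires both in-sample fitting and fixed normalization.

A diagram that supplies a center also has points elsewhere. The fit can therefore reveal almost the entire sampling error in some neighborhoods. We show that it exposes few neighborhoods, and cannot identify the extreme ones before exposing them. SD normalization gives each neighborhood about the same small chance of crossing the critical value, so the exposed ones are negligible. Fixed normalization allows one exposed neighborhood to dominate the maximum.

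The next result applies this reasoning to every greedy rule, conditionally on its history.

**Theorem 3 (Conditional coverage).** *Let a greedy rule return $\widehat\nu$ at time $T$. Suppose that Assumption 1 holds, and that $T\le\Lambda J(\widehat\nu)$ on the event in that assumption, where $\Lambda\ge1$ is deterministic. Then the SD-normalized band satisfies*
$$
\mathbb E\bigl|\mathbb P(\mathsf{Cover}\mid\mathcal F_T)-(1-\alpha)\bigr|\le C\Bigl(\frac{\Lambda\log^{11}N}{M}\Bigr)^{1/6}+C\gamma_N+\frac1{B+1}.
$$

This includes radii fitted to nearest-neighbor spacing, a choice proposed by Majhi et al. (2026).

**Corollary 1 (Fitted radii).** *Let the radii be arbitrary functions of the list of farthest-point centers. Suppose that every center carries a radius at most $\bar h$ times its $d_B$-distance to the other centers of its run. Under Assumption 1, Theorem 3 applies with $\Lambda=C\log N$.*

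Both proofs are in Appendix A.5.

**What stability cannot guarantee.** Suppose that $M\asymp N$. Since $J\ge1$, Theorem 3 covers any greedy rule with $o(N/\log^{11}N)$ steps. This is sharp up to the logarithm, because $N$ steps can read the sample and select its largest contrast.

A compression rule is *stable* if deleting unselected units leaves its selected subsample unchanged. Its output must be a function of that subsample. Greedy rules are stable, but stability alone cannot give this range.

**Proposition 1 (Stability is not enough).** *Fix $n\ge2$, and let $m=m'$, $k/\sqrt N\to\infty$ and $k\le N/8$. There are a law $P=Q$ on $\mathcal D_n$ and a stable rule selecting at most $2nk$ units such that Assumption 1 holds with $M=N/4$ and $\gamma_N=0$, but $\mathbb P(\mathsf{Cover})\to(1-\alpha)^n$ as $N,B\to\infty$. This holds for both normalizations.*

Appendix A.7 gives the construction.

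## 5 Discussion

Farthest-point placement can use every diagram for both fitting and inference. With SD normalization, this is justified down to nearly the finest resolution that admits Gaussian calibration. It removes the factor $(1-f)^{-1/2}$ that a pilot fraction $f$ adds to each standard error.

These are large-sample guarantees, and we report no new simulations. The logarithmic factors have not been optimized, and the bounds are uninformative for a few dozen diagrams. In particular, they do not repair the small-sample overrejection of SD normalization under imbalance found by Bagchi et al. (2026). Their activity screen and contrast-based radius score are not covered when applied to the inference sample. We also leave open whether the error in Theorem 2(b) can tend to one.

## AI Use Statement

This paper, including its proofs, was written by Claude (Anthropic). The arguments have not been independently refereed or machine-checked.

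## Appendix A. Proofs of the main results

### A.1 Notation and cited results

Put $H=\log N$. In Appendices A.2–A.4 we fix $\Lambda\ge1$ and $\epsilon>0$ such that
$$
\Lambda H/M\le\epsilon^2,\qquad H/M\le\epsilon^4,\qquad \epsilon H\le c_0, \tag{1}
$$
where $c_0$ is a sufficiently small constant.

Each regular square has $\bar\mu$-mass at least $M/(nN)$, and the total mass is at most $2n$. Hence
$$
J(\nu)\le 2n^2N/M\qquad(\nu\subseteq\Theta). \tag{2}
$$
We may assume that $\Theta$ is nonempty, so $M\le2n^2N$. Then (1) forces $\epsilon\ge cN^{-1/4}$ and makes $N$ as large as needed.

For $\theta\in\Theta$, set
$$
\zeta_{i\theta}=c_i\{\Phi_\theta(D_i)-\mathbb E\Phi_\theta(D_i)\}/\omega_\theta,\qquad W_\theta=\sum_i\zeta_{i\theta}.
$$
Then $\operatorname{Var}W_\theta=1$ and $|\zeta_{i\theta}|\le\beta:=C/\sqrt M$. By (1), $\beta\sqrt H\le C\epsilon^2$.

Let $\Gamma$ be the covariance of $W$, and let $G$ be an independent centered Gaussian process with that covariance. Let $W_\theta^*$ be the multiplier sum divided by $\omega_\theta$, with conditional covariance $\widehat\Gamma$. Thus
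$$
\mathsf{Cover}=\{R\le\widehat c_\alpha\},\qquad R=\max_{\theta\in\widehat\nu}\frac{\omega_\theta}{\widehat\omega_\theta}|W_\theta|,\qquad R^*=\max_{\theta\in\widehat\nu}\frac{\omega_\theta}{\widehat\omega_\theta}|W^*_\theta|.
$$

We use five published results. In the first three, the dimension is at most $N^C$. *Distance* means the supremum of the difference of probabilities over axis-parallel rectangles.

- **(F1)** Take $N$ independent centered vectors with entries bounded by $2\beta$, whose sum has coordinate variances in $[1/2,2]$. The sum is within distance $C(\beta^2H^5)^{1/4}$ of the centered Gaussian vector with the same covariance (Chernozhukov et al., 2022, Theorem 2.1).
- **(F2)** Two centered Gaussian vectors, one with unit variances, are within distance $CH\sqrt u$ if their covariances differ entrywise by at most $u$ (ibid., Proposition 2.1).
- **(F3)** For a Gaussian vector with unit variances, moving each face of a rectangle by at most $u$ changes its probability by at most $Cu\sqrt H$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).
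- **(F4)** For $0<u<1$, a $J\times J$ correlation matrix $\Sigma$ has a principal submatrix of order at least $\lfloor u^2J/\|\Sigma\|_{\rm op}\rfloor$ with least eigenvalue at least $(1-u)^2$ (Spielman and Srivastava, 2012).
- **(F5)** Increasing the covariance of a centered Gaussian vector in the positive semidefinite order cannot increase the probability of a symmetric convex set (Anderson, 1955).

Below, *with high probability* means outside an event of probability $N^{-C'}$, where $C'$ can be made arbitrarily large by enlarging the other constants. This permits union bounds over polynomially many events.

### A.2 Discretization

Call $\theta=(p,r)$ and $\theta'=(p',r')$ *$\epsilon$-close* if
$$
\|p-p'\|_\infty+|r-r'|\le\epsilon\min(r,r').
$$
Then $\mathcal B_{\theta'}\subseteq2\mathcal B_\theta$. On $2\mathcal B_\theta$, the ratios $\|a-p\|_\infty/r$ and $\|a-p'\|_\infty/r'$ differ by at most $2\epsilon$. Therefore
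$$
|\Phi_\theta(D)-\Phi_{\theta'}(D)|\le2\epsilon N_D(2\mathcal B_\theta).
$$
The quantity $\omega_\theta$ is a seminorm of $\Phi_\theta$. For close regular coordinates, it follows that
$$
\Bigl|\frac{\omega_{\theta'}}{\omega_\theta}-1\Bigr|\le C\epsilon,\qquad
\Bigl|\frac{\Phi_\theta(D)}{\omega_\theta}-\frac{\Phi_{\theta'}(D)}{\omega_{\theta'}}\Bigr|\le\frac{C\epsilon N_D(2\mathcal B_\theta)}{\omega_\theta}. \tag{3}
$$

Partition the radii at the values $\varrho_j=N^{-1}(1+\epsilon/2)^j$. For radii in $[\varrho_j,\varrho_{j+1})$, partition the centers into squares of side $\epsilon\varrho_j/2$. Choose one regular representative in each cell that meets $\Theta$. This gives a deterministic net $\mathcal N\subseteq\Theta$ of size at most $N^C$, and every regular coordinate is $\epsilon$-close to its representative.

There are at most $CH/\epsilon$ radius levels. At each level a point lies in at most $C\epsilon^{-2}$ net squares. Thus
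$$
\#\{\theta\in\mathcal N:a\in\mathcal B_\theta\}\le CH\epsilon^{-3}\quad\text{for every }a. \tag{4}
$$

**Lemma A.1.** *There is a data event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/N$ on which, uniformly over $\Theta$, $|\widehat\Gamma_{\theta\theta'}-\Gamma_{\theta\theta'}|\le C\epsilon^2$ and*
$$
|W_\theta|\le C\sqrt H,\qquad |W_\theta-W_{\theta'}|\le C\epsilon\sqrt H\ \text{ for }\epsilon\text{-close pairs}. \tag{5}
$$
*On $\mathcal E$, the SD factors satisfy $|\widehat\omega_\theta/\omega_\theta-1|\le C\epsilon^2$, and (5) holds for $W^*$ with conditional probability at least $1-1/N$.*

*Proof.* Let $W^P$ and $W^Q$ be the contributions of the two groups to $W$. Then
$$
\widehat\Gamma_{\theta\theta'}=\sum_i\zeta_{i\theta}\zeta_{i\theta'}-W^P_\theta W^P_{\theta'}/m-W^Q_\theta W^Q_{\theta'}/m'.
$$
For fixed coordinates, Bernstein's inequality bounds each group contribution by $C\sqrt H$ with high probability. The products in the first sum are bounded by $\beta^2$, and their variances sum to at most $\beta^2$. That sum is therefore within $C\beta\sqrt H\le C\epsilon^2$ of $\Gamma_{\theta\theta'}$ with high probability.

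For a fixed $2\epsilon$-close pair, put $y_i=c_i\{\Phi_\theta(D_i)/\omega_\theta-\Phi_{\theta'}(D_i)/\omega_{\theta'}\}$. By (3) and regularity, $|y_i|\le C\epsilon/\sqrt M$ and $\sum_i\mathbb Ey_i^2\le C\epsilon^2$. Bernstein's inequality gives, with high probability,
$$
\Bigl|\sum_i(y_i-\mathbb Ey_i)\Bigr|\le C\epsilon\sqrt H,\qquad \sum_iy_i^2\le C\epsilon^2.
$$
The second sum bounds the conditional variance of $W^*_\theta-W^*_{\theta'}$. Gaussian tails give the multiplier bounds.

Take a union bound over a finer net, constructed with $N^{-2}$ in place of $\epsilon$. Representatives of an $\epsilon$-close pair are $2\epsilon$-close. By (3), passing to representatives changes $W$, $\Gamma$ and $\widehat\Gamma$ by $O(1/N)$, and $W^*$ by $O(N^{-1}\max_i|e_i|)$. This extends the bounds to $\Theta$. Finally, the SD factors satisfy $\widehat\omega_\theta^2/\omega_\theta^2=\widehat\Gamma_{\theta\theta}(1+O(1/N))$. ∎

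**Lemma A.2.** *Suppose that a finite set $I\subseteq\Theta$ contains $J\ge H^4$ coordinates with disjoint squares $\mathcal B_\theta$. If $x\ge0$ and $e^{x^2/2}\le J/H^4$, then $\mathbb P(\max_I|G_\theta|\le x)\le1/N$.*

*Proof.* A diagram meets at most $n$ of these squares. For any vector $v$ indexed by them, Cauchy–Schwarz and regularity give
$$
\operatorname{Var}\sum_\theta v_\theta W_\theta\le n\sum_\theta\frac{v_\theta^2}{\omega_\theta^2}\sum_ic_i^2\,\mathbb E\Phi_\theta(D_i)^2\le C\|v\|_2^2.
$$
Apply (F4) with $u=1/H$. It gives at least $cJ/H^2$ coordinates whose covariance dominates $(1-1/H)^2$ times the identity.

The mass bound behind (2) gives $J\le N$, so $x^2\le2H$. A standard normal variable therefore exceeds $x/(1-1/H)$ with probability at least $cH^{-1/2}e^{-x^2/2}$. By (F5), the probability in the statement is at most
$$
\exp\bigl(-cJH^{-5/2}e^{-x^2/2}\bigr)\le\exp(-cH^{3/2})\le1/N. \qquad∎
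$$

### A.3 What a greedy history reveals

Continue the rule after its stopping time with constant scores. Put
$$
t_*=2n^2\Lambda N/M,\qquad s=\lceil\epsilon^2M\rceil .
$$
By (1), $t_*H/N\le C\epsilon^2$, $t_*\le\lambda_0N/2$ and $s\le2\epsilon^2M$. The *load* of $\theta$ at time $t$ is the number of distinct winners so far that have a point in $\mathcal B_\theta$. Write
$$
b_\theta^t=\mathbb E(W_\theta\mid\mathcal F_t),\qquad \Gamma^t=\operatorname{Cov}(W\mid\mathcal F_t).
$$

**Lemma A.3.** *The units are conditionally independent given $\mathcal F_t$. For each $t\le t_*$, there is an event $\mathcal G_t\in\mathcal F_t$ with $\mathbb P(\mathcal G_t^c)\le CN^{-3}$ on which*
$$
|b_\theta^t|\le C\epsilon\sqrt H,\qquad|\Gamma^t_{\theta\theta'}-\Gamma_{\theta\theta'}|\le C\epsilon^2
$$
*for all $\theta,\theta'\in\mathcal N$ with loads at most $s$.*

*Proof.* *1. The conditional law.* Fix indices $j_1,\dots,j_t$ and the values of those units. They determine the scores along this history. They also determine the set $A$ of unit values that would lose at all $t$ steps. The history occurs exactly when the fixed units pass their mutual comparisons and every other unit lies in $A$. Given $\mathcal F_t$, the winners are therefore fixed. The other units are independent, with their original laws conditioned on $A$.

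We next use the compression union bound of Littlestone and Warmuth (1986). Put $u=2(t+3)H/(\lambda_0N)$, so that $u\le C\epsilon^2\le1/2$. There are at most $N^t$ index sequences, and each group has at least $\lambda_0N/2$ other units. The probability that the realized set $A^c$ has mass greater than $u$ in either group is at most
$$
2N^te^{-u\lambda_0N/2}=2N^{-3}.
$$

*2. Squared conditional means.* Put $b_{i\theta}=\mathbb E(\zeta_{i\theta}\mid\mathcal F_t)$ and $V_\theta=\sum_ib_{i\theta}^2$. Work outside the exceptional event of Step 1.

For a unit that has not won, centering and Cauchy–Schwarz give $b_{i\theta}^2\le4u\,\mathbb E\zeta_{i\theta}^2$. These terms sum to at most $4u$. A winner with no point in $\mathcal B_\theta$ has
$$
b_{i\theta}^2=c_i^2\{\mathbb E\Phi_\theta(D_i)\}^2/\omega_\theta^2\le c_i^2\,n\bar\mu(\mathcal B_\theta)/\omega_\theta^2\le C/N.
$$
Every other winner contributes at most $\beta^2$. A load of at most $s$ thus implies
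$$
V_\theta\le4u+Ct/N+s\beta^2\le C\epsilon^2. \tag{6}
$$

*3. Cancellation.* The units are independent both conditionally and unconditionally. Hence, for every deterministic $\lambda$,
$$
\mathbb E\prod_i(1+\lambda b_{i\theta})=\mathbb E\prod_i(1+\lambda\zeta_{i\theta})=1.
$$
Take $\lambda=\pm\sqrt H/\epsilon$, so that $|\lambda|\beta\le C\epsilon\le1/2$. Since $1+y\ge e^{y-y^2}$ for $|y|\le1/2$,
$$
\mathbb E\exp(\lambda b_\theta^t-\lambda^2V_\theta)\le1.
$$
With high probability, $|b_\theta^t|\le|\lambda|V_\theta+CH/|\lambda|$ for all $\theta\in\mathcal N$. Together with (6), this proves the bound on the mean.

*4. Covariances.* Put $Y=\sum_i\zeta_{i\theta}\zeta_{i\theta'}-\Gamma_{\theta\theta'}$. Conditional independence gives
$$
\Gamma^t_{\theta\theta'}-\Gamma_{\theta\theta'}=\mathbb E(Y\mid\mathcal F_t)-\sum_ib_{i\theta}b_{i\theta'}.
$$
By (6), the last sum is at most $C\epsilon^2$ in absolute value. Bernstein's moment bound gives $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2\beta^2}$ for $|\lambda|\le c\beta^{-2}$. Jensen's inequality transfers this bound to $\mathbb E(Y\mid\mathcal F_t)$. Taking $\lambda=\pm\sqrt H/\beta$ bounds that variable by $C\beta\sqrt H\le C\epsilon^2$ with high probability. A union bound over pairs completes the proof. ∎

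Put $\mathcal G=\bigcap_{t\le t_*}\mathcal G_t$, so that $\mathbb P(\mathcal G^c)\le1/N$. Let $\tau_\theta$ be the first time $t\le t_*$ at which the load of $\theta$ equals $s$, or $\infty$ if there is none. We call $\theta$ *exposed* from time $\tau_\theta$ onward.

**Lemma A.4.** *Let $\psi=CH/(\epsilon^5M)$. For every $k$, at most $\psi k$ members of $\mathcal N$ have $\tau_\theta\le k$. For $0\le x\le\sqrt{2H}$,*
$$
\mathbb P\bigl(\mathcal G,\ \exists\,\theta\in\mathcal N:\tau_\theta\le k,\ |W_\theta|>x\bigr)\le C\psi k\,e^{-x^2/2}.
$$

*Proof.* By (4), each step adds at most $CH\epsilon^{-3}$ to the total load. An exposed coordinate has load at least $\epsilon^2M$. This proves the count.

For the tail bound, condition at the moment of exposure. On the $\mathcal F_t$-measurable event $\{\tau_\theta=t\}\cap\mathcal G_t$, the load is exactly $s$, so Lemma A.3 still applies. The conditional Bernstein inequality gives
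$$
\mathbb P(|W_\theta|>x\mid\mathcal F_t)\le2\exp\Bigl\{-\frac{(x-C\epsilon\sqrt H)_+^2}{2(1+C\epsilon^2+\beta x)}\Bigr\}\le Ce^{-x^2/2},
$$
because $\beta x\le C\epsilon^2$ and $\epsilon H\le c_0$. Sum over $t\le k$ and over $\theta$, and use $\sum_\theta\mathbb P(\tau_\theta\le k)\le\psi k$. ∎

### A.4 A common coverage bound

**Proposition A.1.** *Assume (1). Let a greedy rule return $\nu_0$ at time $T$, and let $\widehat\nu\supseteq\nu_0$ be any data-dependent family. Suppose that the following hold on an event of probability at least $1-\gamma_N$: $\nu_0\ne\emptyset$, $\widehat\nu\subseteq\Theta$, $T\le\Lambda J(\nu_0)$, and every member of $\widehat\nu$ is $\epsilon$-close to a member of $\nu_0$. Then*
$$
\mathbb E\bigl|\mathbb P(\mathsf{Cover}\mid\mathcal F_T)-(1-\alpha)\bigr|\le C(\epsilon H+\gamma_N+\chi)+\frac1{B+1}
$$
*in each of the following cases:*

*(a) SD normalization, with $\chi=\Lambda H^6/(\epsilon^5M)$;*

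*(b) either normalization, with $\chi=0$, provided that $T<\epsilon^2M$ on the same event.*

*Proof.* We may restrict to the $\mathcal F_T$-measurable event that $\emptyset\ne\nu_0\subseteq\Theta$ and the bounds on $T$ hold. Its complement contributes at most $\gamma_N$. On this event $T\le t_*$, by (2). Intersect $\mathcal E$ with the event in the hypothesis, so that now $\mathbb P(\mathcal E^c)\le1/N+\gamma_N$.

*1. Reduction to the net.* Let $I\subseteq\mathcal N$ be the set of representatives of $\nu_0$. It is $\mathcal F_T$-measurable. Put $a_\theta=1$ for SD normalization and $a_\theta=\omega_\theta/n$ for fixed normalization.

Every member of $\widehat\nu$ reaches $I$ in two $\epsilon$-close steps, and every member of $I$ is $\epsilon$-close to one of $\widehat\nu$. On $\mathcal E$, (3) and Lemma A.1 therefore give
$$
\max_Ia_\theta(|W_\theta|-\Delta)\le R\le\max_Ia_\theta(|W_\theta|+\Delta),\qquad\Delta=C\epsilon\sqrt H. \tag{7}
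$$
The same inequalities hold for $R^*$ and $W^*$ with conditional probability at least $1-1/N$.

With $I$ held fixed, let $F$ be the continuous distribution function of $\max_Ia_\theta|G_\theta|$. Let $F^*$ be the distribution function of $R^*$ given the data. The sublevel sets of both outer terms in (7) are rectangles. By (F2) and (F3),
$$
\sup_y|F^*(y)-F(y)|\le C\epsilon H\quad\text{on }\mathcal E. \tag{8}
$$

*2. Unexposed coordinates.* Put $I_1=\{\theta\in I:\tau_\theta\le T\}$ and $I_0=I\setminus I_1$. On $\{T=t\}\cap\mathcal G_t$, apply (F1) conditionally on $\mathcal F_t$ to the vectors $(\zeta_{i\theta}-b_{i\theta})_{\theta\in I_0}$. Then replace $\Gamma^t$ by $\Gamma$ using (F2), and remove the mean $b^t$ using (F3).

By Lemma A.3 and (1), each step costs at most $C\epsilon H$. The conditional law of $W_{I_0}$ is thus within distance $C\epsilon H$ of the law of $G_{I_0}$. In case (b), $I_0=I$.

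*3. Exposed coordinates in case (a).* We may assume $\psi\Lambda H^4<1$, since otherwise the claimed bound is trivial. If $T\le\Lambda H^4$, then $I_1$ is empty by Lemma A.4. Otherwise define $x>0$ by
$$
e^{x^2/2}=T/(\Lambda H^4).
$$
The square of the representative of $\theta$ lies in $2\mathcal B_\theta$. Hence $I$ contains at least $T/\Lambda$ coordinates with disjoint squares, and Lemma A.2 gives $F(x)\le1/N$. With $I_1$ held fixed, we also have
$$
\mathbb P\bigl(\max_{I_1}|G_\theta|>x\bigr)\le2\psi Te^{-x^2/2}=2\psi\Lambda H^4.
$$

For the data, split according to $k/2<T\le k$, where $k\le N$ is a power of two. On this event $x\ge x_k$, where $x_k\ge0$ is defined by $e^{x_k^2/2}=\max\{1,k/(2\Lambda H^4)\}$. Apply Lemma A.4 at $x_k$ and sum over the $O(H)$ values of $k$. This gives
$$
\mathbb P\bigl(\mathcal G,\ I_1\ne\emptyset,\ \max_{I_1}|W_\theta|>x\bigr)\le C\psi\Lambda H^5\le C\chi .
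$$

At any $y\ge x$, deleting $I_1$ changes the conditional distribution functions of $\max_I|W_\theta|$ and $\max_I|G_\theta|$ by at most the corresponding conditional exceedance probabilities. Step 2 then compares the two functions. At $y<x$, their difference is at most $F(x)$ plus their difference at $x$.

In both cases, combining these bounds with (7) and (F3) yields
$$
\mathbb E\,d\le C(\epsilon H+\gamma_N+\chi),\qquad d:=\sup_y|\mathbb P(R\le y\mid\mathcal F_T)-F(y)|. \tag{9}
$$

*4. The critical value.* We adapt Steps 4–5 of Bagchi et al. (2026, Appendix A.1). Let $j=\lceil B(1-\alpha)\rceil$. Let $V$ be the $j$th order statistic of $B$ uniform variables, independent of the data. Coverage occurs when fewer than $j$ bootstrap draws are strictly below $R$. Given the data, its probability is therefore that of $\{F^*(R-)<V\}$.

On $\mathcal E$, (8) gives $|F^*(R-)-F(R)|\le C\epsilon H$. Since $F$ is continuous, the conditional distribution function of $F(R)$ is within $d$ of the uniform one. Thus
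$$
|\mathbb P(\mathsf{Cover}\mid\mathcal F_T)-\mathbb EV|\le d+C\epsilon H+\mathbb P(\mathcal E^c\mid\mathcal F_T).
$$
Finally, $\mathbb EV=j/(B+1)$ is within $1/(B+1)$ of $1-\alpha$. Take expectations and use (9). ∎

### A.5 Coverage: proofs of Theorems 1, 2(a) and 3 and Corollary 1

In each theorem, the leading error term is a constant multiple of $\epsilon H$ for the $\epsilon$ chosen below. We may assume $\epsilon H\le c_0$, since otherwise the bound holds after enlarging $C$.

*Theorem 3.* Take $\nu_0=\widehat\nu$ and $\epsilon=(\Lambda H^5/M)^{1/6}$. Then (1) holds and $\chi=\epsilon H$. Apply Proposition A.1(a). ∎

*Truncating the farthest-point runs.* Stop each run at its usual end, or as soon as the winning distance is at most $\epsilon r_0/2$. In the second case, discard that last point. Let $\nu_0\subseteq\widehat\nu$ consist of the coordinates at the retained centers. The two class-aware runs do not affect one another, so this truncated procedure is again greedy.

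Every omitted center is within $d_B$-distance $\epsilon r_0/2$ of a retained one. Both have $\pi\ge r_0$, so this distance equals their $\ell_\infty$ distance. Each radius function $\min\{hr_0,\pi(p)\}$ is 1-Lipschitz and at least $r_0$. Hence every member of $\widehat\nu$ is $\epsilon$-close to a member of $\nu_0$.

Suppose that the longer truncated run retains $k\ge1$ centers. Then $T\le2(k+1)\le4k$. These centers are $\epsilon r_0/2$-separated in $\ell_\infty$, and their radii are at most $\bar hr_0$. Taking one coordinate per center, each doubled square meets at most $C\epsilon^{-2}$ others. Thus $J(\nu_0)\ge c\epsilon^2k$, and we may take $\Lambda=C_1\epsilon^{-2}$ with $C_1\ge1$, whatever the budget.

*Theorem 1.* Take $\epsilon=(H^5/M)^{1/8}$. Then (1) holds and $\chi=C_1\epsilon H$. Apply Proposition A.1(a). ∎

*Theorem 2(a).* Take $\epsilon^4=C_2HN/M^2$ with $C_2>2n^2C_1$. Since $M\le2n^2N$, we have $\epsilon^4\ge C_1H/M$, which gives (1). By (2),
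$$
T\le2n^2C_1N/(\epsilon^2M)<\epsilon^2M.
$$
Apply Proposition A.1(b). ∎

*Corollary 1.* Let the longer run have $k$ centers, so that $T\le4k$. Choose at each of them a radius as in the statement. Regular radii lie in $[1/N,1]$, so at least $ck/H$ of these lie in a common interval $[\varrho,2\varrho)$. Their centers are $\varrho/\bar h$-separated. Each of their doubled squares therefore meets a bounded number of the others, and $J(\widehat\nu)\ge ck/H$. ∎

### A.6 Failure below the threshold: proof of Theorem 2(b)

*1. The law.* Fix $0<\rho<1/4$. Put $\ell=\lceil N^{1-\eta}\rceil$ and $q=H^2/\ell$, and use the single radius $r_0=c\ell^{-1/2}$ with window $\{\pi\ge r_0\}$. For small $c$, we can place sites $o=(0.1,0.9),u_0,u_1,\dots,u_\ell$ in $[0.1,0.2]\times[0.8,0.9]$ at mutual distances at least $10r_0$. Add the locations
$$
a=o+((1-2\rho)r_0,0),\qquad v_j=u_j+((1-\rho)r_0,0)\quad(1\le j\le\ell).
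$$
On these locations $d_B$ equals the $\ell_\infty$ distance. Under $P=Q$, a diagram is

- $\{a,v_j\}$ with probability $q/\ell$, for each $1\le j\le\ell$;
- $\{u_0\}$ with probability $\rho q$;
- otherwise, a uniformly chosen one of $\{o\},\{u_1\},\dots,\{u_\ell\}$.

Write $1_p$ for the indicator that the diagram contains $p$. The possible coordinates are as follows.

| Center | Response | Asymptotic variance |
|---|---|---|
| $a$ | $1_a+2\rho1_o$ | $q$ |
| $o$ | $2\rho1_a+1_o$ | $4\rho^2q$ |
| $u_0$ | $1_{u_0}$ | $\rho q$ |
| $u_j$, $j\ge1$ | $1_{u_j}+\rho1_{v_j}$ | $1/\ell$ |
| $v_j$ | $\rho1_{u_j}+1_{v_j}$ | $\rho^2/\ell$ |

Each doubled square meets only its own cluster, which is $\{o,a\}$, $\{u_0\}$ or $\{u_j,v_j\}$. For large $N$, Assumption 1 therefore holds with $\kappa=\rho^2/4$, $M=\rho^2N^\eta/2$ and $\gamma_N=0$.

*2. The budget counts diagrams.* With probability tending to one, all of $o,a,u_0,\dots,u_\ell$ occur in both groups. Each run then starts at $o$, and its first $\ell+2$ centers come from distinct clusters. These centers include $u_0$.

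After $o$ is chosen, every unchosen location other than $a$ is at least $(1-\rho)r_0$ from all chosen centers. The location $a$ is only $(1-2\rho)r_0$ from $o$, so it comes last. Let $Y_g$ be the number of distinct $v_j$ seen in group $g\in\{1,2\}$. Run $g$ selects $a$ exactly when
$$
\ell+3+Y_g\le K.
$$

Let $A_g$ count the diagrams of group $g$ that contain $a$. Its mean is $\mu=mq$. We have $\mu\to\infty$, and $\mu=o(\ell)$ because $\eta<1/2$.

Deleting one diagram changes $A_g-Y_g$ by at most one. It does so only if that diagram contains a $v_j$ shared with another diagram of its group, an event of probability at most $q\mu/\ell$. Hence $\mathbb E(A_g-Y_g)\le\mu^2/\ell$, and the Efron–Stein inequality gives
$$
\operatorname{Var}(A_g-Y_g)\le\mu^2/\ell=o(\mu).
$$
Consequently $(Y_g-\mathbb EY_g)/\sqrt\mu$ and $(A_g-\mu)/\sqrt\mu$ have the same standard normal limit $Z_g$. The limits $Z_1$ and $Z_2$ are independent.

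Let $z$ be the standard normal quantile of order $1-\alpha/2$, and set
$$
K=\ell+3+\bigl\lfloor\mathbb EY_1-z\sqrt{\mu/2}\bigr\rfloor .
$$
Since $\mathbb EY_1\sim\mu$, eventually $K\ge\ell+2$. Define the independent standard normal variables $Z=(Z_1-Z_2)/\sqrt2$ and $Z_+=(Z_1+Z_2)/\sqrt2$. In the joint limit, $a$ is a center exactly on the event
$$
E=\{\min(Z_1,Z_2)\le-z/\sqrt2\}=\{Z_+\le|Z|-z\}.
$$

*3. The limiting band.* Rescale the contrasts to $\sqrt{N_{\rm eff}/q}\,\widehat\delta_\theta$. By the multivariate central limit theorem, those at $a$, $o$ and $u_0$ converge jointly with the variables above to
$$
Z,\qquad 2\rho Z,\qquad \sqrt\rho\,Z',
$$
where $Z'$ is standard normal and independent of $(Z_1,Z_2)$. Their multiplier covariance converges in probability to the covariance of this limit.

All other rescaled coordinates have variance $O(H^{-2})$. Bernstein's inequality and a union bound show that their maximum is $O_{\mathbb P}(H^{-1/2})$. The same argument bounds their multiplier variances uniformly by $O_{\mathbb P}(H^{-2})$, so their multiplier maximum also vanishes.

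The limiting maxima with and without the center $a$ are therefore
$$
R_1=\max(|Z|,\sqrt\rho|Z'|),\qquad R_0=\max(2\rho|Z|,\sqrt\rho|Z'|).
$$
Let $x_1$ and $x_0$ be their quantiles of order $1-\alpha$. Both distribution functions are continuous and strictly increasing on $[0,\infty)$. Since $B\to\infty$, the rescaled critical value is $x_1+o_{\mathbb P}(1)$ when $a$ is selected and $x_0+o_{\mathbb P}(1)$ otherwise. The family-wise error thus tends to
$$
\alpha'(\rho)=\mathbb P(E,\ R_1>x_1)+\mathbb P(E^c,\ R_0>x_0).
$$

*4. The excess error.* As $\rho\downarrow0$, we have $R_1\to|Z|$ and $R_0/\sqrt\rho\to|Z'|$. Hence
$$
\alpha'(\rho)\longrightarrow\alpha\bigl\{1+\mathbb P(E\mid|Z|>z)-\mathbb P(E)\bigr\}.
$$
The conditional probability of $E$ is strictly increasing in $|Z|$, so this limit exceeds $\alpha$.

We always have $\mathbb P(E\mid|Z|>z)>1/2$. At $\alpha=0.05$, also $\mathbb P(E)=1-\mathbb P(Z_1\le z/\sqrt2)^2<0.16$, so the limit exceeds $0.067$. Fixing $\rho$ sufficiently small proves the claim. ∎

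For these laws, Theorem 1 gives asymptotically exact coverage under SD normalization. Proposition A.1(b), applied conditionally with $T=0$, $\Lambda=1$ and $\epsilon=(H/M)^{1/4}$, gives it for a family fitted on an independent pilot.

### A.7 Stable compression: proof of Proposition 1

Fix $n$ coordinates with disjoint doubled squares. Let a diagram contain each of their centers independently with probability $1/2$. These coordinates are regular with $M=N/4$ and $\kappa=1/4$.

For each group and center, consider the $A$ units of that group containing the center. Among their subsets of size $k$, keep the one whose sum of marks has the smallest fractional part. Keep all of them if $A<k$, an event of probability tending to zero. The union of the kept sets has at most $2nk$ units. Deleting other units leaves every minimizer unchanged, so the rule is stable. In particular, each minimum $y$ can be computed from the kept units.

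Given $A\ge k$, the $\binom Ak$ fractional parts are uniform and pairwise independent. Indeed, each of two distinct subsets contains a mark absent from the other. A union bound and Chebyshev's inequality give, for $x>0$,
$$
\mathbb P\Bigl\{y\tbinom Ak\le x\Bigm|A\Bigr\}\le x,\qquad
\mathbb P\Bigl\{y\tbinom Ak>x\Bigm|A\Bigr\}\le1/x.
$$
Let $\widehat A\ge k$ be an integer minimizing $|\log y+\log\binom{\widehat A}k|$. Then
$$
\log\tbinom{\widehat A}k-\log\tbinom Ak=O_{\mathbb P}(1).
$$
The sequence $\log\binom jk$ is increasing, with increments at least $k/m$ for $k\le j<m$. Since $A/m\to1/2$ in probability,
$$
\widehat A-A=O_{\mathbb P}(m/k)=o_{\mathbb P}(\sqrt N).
$$

Return the single coordinate whose two decoded group counts differ most in absolute value. If some $A<k$, return the first coordinate. The $n$ standardized contrasts converge to independent standard normal variables. With probability tending to one, the returned coordinate therefore has the largest absolute contrast. For a single coordinate the normalization cancels, and the standardized critical value tends to the normal quantile of order $1-\alpha/2$. Coverage thus tends to $(1-\alpha)^n$. ∎
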